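# Detecting Skewness from One Realization of a Skew-Gaussian or Skew-$t$ Process: A Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The skew-$t$ process of Bevilacqua, Caamaño, Arellano-Valle and Morales-Oñate is built from the skew-Gaussian process $\eta|X|+\sqrt{1-\eta^2}\,Z$, where $X$ and $Z$ are independent Gaussian processes. We ask whether one realization, observed throughout a bounded region of $\mathbb R^d$, reveals that $\eta\neq0$. We answer this for the Matérn model in every dimension and for every smoothness $\psi$. If $d\ge2$, or if $\psi\notin(1/2,1)$, any nonzero skewness is detected without error exactly when $X$ has a zero in the region. If $d=1$ and $1/2<\psi<1$, there is a critical skewness $\eta_c$ strictly between $0$ and $1$. Above it, the same detection is possible. Below it, the skew-$t$ and $t$ processes have equivalent laws. The critical value does not depend on the range or on the degrees of freedom.

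*Keywords:* Equivalence of measures; Fixed-domain asymptotics; Matérn correlation; Skew-normal distribution; Zero sets.

## 1 Introduction

Spatial data usually consist of a single realization of a random field on a bounded region. What can be learned as the sampling becomes dense is decided by the equivalence or orthogonality of the competing laws. For Gaussian processes this is well understood. For instance, Zhang (2004) showed that the variance and the range of a Matérn model cannot be separated when $d\le3$. Much less is known about the parameters that describe departures from Gaussianity.

Genton and Zhang (2012) pointed out that several skewed and heavy-tailed models cannot be identified from one realization, because their non-Gaussian ingredient is a single random variable. The process of Zhang and El-Shaarawi (2010) avoids this by using the absolute value of a latent Gaussian *process*. Bevilacqua et al. (2018) computed its finite-dimensional densities and divided it by the square root of a Gamma process, obtaining a skew-$t$ process. Estimability from one realization is a main motivation for their construction, and the asymptotic framework they use is that of an increasing domain.

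On a fixed domain, Chan and Wood (2004) studied quadratic variations of smooth transformations of a Gaussian process. Robert (2020) and Chenavier and Robert (2022) found that local times bias the increment statistics of processes defined through maxima. This is relevant here, since the maximum of two independent copies of a Gaussian process is skew-Gaussian with $\eta=1/\sqrt2$. Bevilacqua and Araya (2026) proved that, for $\psi<3/2$, the skew-Gaussian process has the spectral tail of its Gaussian parent and that kriging is asymptotically optimal for it. These results do not decide whether the skewed and symmetric laws are equivalent, and we have not seen that question posed.

In this paper we answer it. Away from the zeros of the latent process, the skew-Gaussian process is locally Gaussian, so all conclusive evidence of skewness lies on a hidden set of measure zero. One might expect its detectability to depend only on $d$ and $\psi$. For mixed fractional Brownian motion, for example, equivalence depends on the Hurst index and not on the size of the perturbation (Cheridito, 2001). This expectation fails exactly when $d=1$ and $1/2<\psi<1$. In that range, detectability has a phase transition in the skewness parameter itself.

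Thresholds in signal strength are known for a path hidden in a tree or a lattice (Arias-Castro et al., 2008; Berger and Peres, 2013; Lev et al., 2015). We borrow from that literature the second-moment method with two replicas; see also Ingster and Suslina (2003). It does not apply directly, because the signal $|X|$ is everywhere as rough as the noise. We first remove a Gaussian part from $|X|$ by an analogue of Tanaka's formula in which scale plays the role of time. We then control the remainder by an inequality on trees. The absolute value acts boundedly on Sobolev spaces of order below $3/2$ (Bourdaud and Meyer, 1991), and the same exponent appears in our argument.

Section 2 states the results for the skew-Gaussian process, and Section 3 transfers them to the skew-$t$ process. Section 4 lists what is left open. The proofs are collected in the Appendix.

## 2 Detection of skewness in the skew-Gaussian process

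Let $A=[0,1]^d$. Let the parent process $G$ be centred and Gaussian, with unit variance and Matérn correlation
$$\rho(h)=\frac{2^{1-\psi}}{\Gamma(\psi)}(\|h\|/\alpha)^{\psi}\mathcal K_\psi(\|h\|/\alpha),\qquad \alpha,\psi>0 .$$
Its spectral density is proportional to $(\alpha^{-2}+|\xi|^2)^{-\psi-d/2}$. Given independent copies $X$ and $Z$ of $G$, put
$$U_\eta(s)=\eta|X(s)|+\omega Z(s),\qquad -1<\eta<1,\quad \omega=\sqrt{1-\eta^2}.\tag{2.1}$$

We write $P_\eta$ for the law of $U_\eta$ on $C(A)$, so that $P_0$ is the law of $G$. Let $\mathcal N$ be the event that $X$ has a zero in $A$. We have $0<\Pr(\mathcal N)<1$, because $G$ has full support in $C(A)$. Define
$$P_\eta^{\mathcal N}(\cdot)=\Pr(\{U_\eta\in\cdot\}\cap\mathcal N).$$
The symbols $\equiv$, $\ll$ and $\perp$ denote equivalence, absolute continuity and orthogonality. We call $\eta$ *hidden* if $P_\eta\equiv P_0$, and *visible* if $P_\eta^{\mathcal N}\perp P_0$. The first theorem explains why these are the two cases to consider.

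**Theorem 2.1.**

a) *For every $\eta$, $P_\eta-P_\eta^{\mathcal N}\equiv P_0$. In particular, $\eta$ is hidden if and only if $P_\eta\ll P_0$.*

b) *If $\eta$ is hidden and $|\eta'|\le|\eta|$, then $\eta'$ is hidden.*

c) *Let $d\le2$ and $\psi<1$. Then every $\eta$ is either hidden or visible, and which case occurs does not depend on $\alpha$.*

**Remark 1.** Take a dense sequence of sites, and let $L_n$ be the likelihood ratio of $\eta$ against $0$ at the first $n$ of them. Theorem 3.1 of Bevilacqua et al. (2018) expresses it as a sum of $2^{n-1}$ terms. Suppose that $\eta$ is the true value. By the martingale form of the Lebesgue decomposition, $L_n$ has a finite limit almost surely if $\eta$ is hidden. If $\eta$ is visible, then $L_n\to\infty$ exactly on $\mathcal N$. Among tests whose level tends to zero, the best limiting power is $0$ in the first case and $\Pr(\mathcal N)$ in the second.

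The main result is the following.

**Theorem 2.2.** *Let $d=1$ and $1/2<\psi<1$. There is a number $\eta_c=\eta_c(\psi)$, with $0<\eta_c<1$, such that:*

a) *$\eta$ is hidden if $|\eta|<\eta_c$;*

b) *$\eta$ is visible if $|\eta|>\eta_c$;*

c) *if $|\eta|>\eta_c$ and $|\eta'|\neq|\eta|$, then $P_\eta^{\mathcal N}\perp P_{\eta'}$.*

Thus all subcritical values give equivalent laws, whereas on $\mathcal N$ a supercritical value can be told apart from any value of different modulus. The next theorem shows that there is no hidden phase anywhere else.

**Theorem 2.3.** *If $d\ge2$, or $\psi\le1/2$, or $\psi\ge1$, then every $\eta\ne0$ is visible.*

**Remark 2.** The two endpoints have different origins. The zero set of $X$ has dimension $d-\psi$ when $\psi<1$, so the overlap of two such sets decays geometrically with scale when $2\psi>d$. On the line, a corner such as $|s|$ belongs locally to the Cameron–Martin space of $G$ when $\psi<1$. The proof of Theorem 2.2 a) uses both facts.

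**Remark 3.** Take $d=2$, $1/2<\psi<1$ and $0<|\eta|<\eta_c(\psi)$. Then the skewness is visible in the plane, although on each fixed segment the law of the process is equivalent to that of $G$.

## 3 Detection of skewness in the skew-$t$ process

Let $G_1,\dots,G_\nu$ be further independent copies of $G$, and let $W_\nu=\sum_{i\le\nu}G_i^2/\nu$. The skew-$t$ process is
$$S_{\nu,\eta}(s)=\mu(s)+\sigma W_\nu(s)^{-1/2}U_\eta(s),\tag{3.1}$$
and $S_{\nu,0}$ is the $t$ process. Its paths may have poles, so we consider its law on a countable dense subset of $A$. The choice of subset is immaterial, since the process is almost surely continuous at each fixed site. The parameters $\mu,\sigma,\nu,\alpha,\psi$ are held fixed.

The random scale $W_\nu$ could conceivably mask the skewness further. It does not, because it can be read off from the path.

**Theorem 3.1.** *There is a measurable map $\Phi$, not depending on $\eta$, such that $\Phi(S_{\nu,\eta})=U_\eta$ almost surely for every $\eta$. Consequently, Theorems 2.1–2.3 hold with $S_{\nu,\eta}$ in place of $U_\eta$, with the same $\eta_c(\psi)$ for all $\mu$, $\sigma$ and $\nu$.*

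**Remark 4.** Let $d\le3$, $\kappa\ge0$ and $\delta>d+\kappa+1/2$. On bounded sets, a Gaussian process with Generalized Wendland correlation $\mathcal{GW}_{\alpha,\kappa,\delta}$ is equivalent in law to a multiple of a Matérn process with $\psi=\kappa+1/2$ (Bevilacqua et al., 2019, Theorems 5 and 6). Our statements concern only null sets, so they hold for this model too. The transition then occurs for $d=1$ and $0<\kappa<1/2$.

## 4 Concluding remarks

We have determined when one densely observed realization separates the skew-$t$ process from the $t$ process. In two or more dimensions it does so whenever the latent process vanishes in the region. On a transect with intermediate smoothness, the skewness must also be large enough.

We have not computed $\eta_c(\psi)$. By Theorem 2.1 c), the critical value itself is either hidden or visible, but we do not know which. The detection results treat the other parameters as known and assume that there is no nugget effect. The equivalence in Theorem 2.2 a) remains an obstruction without these two assumptions.

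## A Appendix

### A.1 Preliminaries

The letters $c,C$ denote positive constants that do not depend on the scale or the location. We fix an integer $b\ge2$, specified in each proof, and put $h_j=b^{-j}$. A variable $R\ge0$ *has an exponential moment* if $\mathrm Ee^{tR}<\infty$ for some $t>0$. Standard facts on Gaussian measures can be found in Bogachev (1998).

**Splitting.** Consider a stationary Gaussian process whose spectral density is comparable to $(1+|\xi|^2)^{-\psi-d/2}$. Its Cameron–Martin space $\mathcal H$ is the Sobolev space $H^{\psi+d/2}(\mathbb R^d)$, with an equivalent norm.

**Lemma A.1.** *If $\theta>\psi+d/2$, then*
$$\Big\|\sum_{j\ge0}h_j^\psi u_j(\cdot/h_j)\Big\|_{\mathcal H}^2\le C\sum_{j\ge0}\|u_j\|_{H^\theta}^2 .$$

*Proof.* By the Cauchy–Schwarz inequality, the squared modulus of the Fourier transform of the sum is at most
$$\Big\{\sum_jh_j^{2\psi+d}(1+|h_j\xi|^2)^{-\theta}\Big\}\Big\{\sum_jh_j^{d}(1+|h_j\xi|^2)^{\theta}|\hat u_j(h_j\xi)|^2\Big\}.$$
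The first factor is at most $C(1+|\xi|^2)^{-\psi-d/2}$. Multiply by $(1+|\xi|^2)^{\psi+d/2}$ and integrate. ∎

Suppose that $\|\sum t_ie_i\|_{\mathcal H}^2\le c^{-2}\sum t_i^2$ for all finite sequences $(t_i)$. Then the covariance of $G$ dominates the kernel $c^2\sum e_i(x)e_i(y)$, and so
$$G\overset{d}{=}c\sum_iN_ie_i+G^\circ,\tag{A.1}$$
where the $N_i$ are independent standard normal variables, independent of $G^\circ$. We say that we *split off* the functions $e_i$.

For $e\in C_c^\infty$, Lemma A.1 lets us split off any set of the functions $h_j^\psi e((\cdot-x)/h_j)$, with $c$ independent of $x$ and of the set. We can also split off *the constant*, meaning a smooth cutoff equal to one on $[-3,3]^d$. Doing so shows that $\min_AX$ and $\max_AX$ have no atoms. Hence $X$ almost surely takes both signs on $\mathcal N$.

**Sign changes.** Let $\mathbf e$ be the first coordinate vector. Let $E_h(x)$ be the event that $X(x)$, $X(x+h\mathbf e)$ and $X(x+2h\mathbf e)$ do not all have the same sign.

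**Lemma A.2.** *For $\psi<1$, $x,y\in A$ and $h\le1/4$,*
$$\Pr(E_h(x)\cap E_h(y))\le Ch^{2\psi}(h+|x-y|)^{-\psi}.$$

*Proof.* On $E_h(x)$ we have $|X(x)|\le M(x):=\max_{i=1,2}|X(x+ih\mathbf e)-X(x)|$, and $\mathrm EM(x)^2\le Ch^{2\psi}$. Splitting off the constant gives $\Pr(E_h(x))\le Ch^\psi$. This suffices when $\delta:=|x-y|<8h$.

Otherwise, also split off $\delta^\psi e((\cdot-y)/\delta)$, where $e=1$ on the ball of radius $1/4$ and $e=0$ outside the ball of radius $1/2$. By scaling, its norm in $\mathcal H$ is bounded. Neither $M(x)$ nor $M(y)$ involves the two normal coefficients, and $X(x)$ does not involve the second. Integrating over the second and then the first gives the bound $C\delta^{-\psi}\mathrm E[M(x)M(y)]$. ∎

**A reference process.** Let $d\le2$ and $\psi<1$. Take a smooth radial function $k$ supported in the unit ball, with $\int k\ne0$ and $\int k^2=1$. For a white noise $B$ on $\mathbb R^d\times(0,1]$, consider the usual scale decomposition
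$$X(x)=\int_0^1\!\!\int_{\mathbb R^d}r^{\psi-(d+1)/2}\,k\Big(\frac{x-y}{r}\Big)B(dy,dr).\tag{A.2}$$
Its spectral density is proportional to $\int_0^1r^{2\psi+d-1}|\hat k(r\xi)|^2dr$. This is continuous and positive, and equals $c|\xi|^{-2\psi-d}(1+O(|\xi|^{-2}))$ at infinity.

We use the following criterion (Skorokhod and Yadrenko, 1973; see Bevilacqua et al., 2019, equation (7)). If isotropic spectral densities $f_0,f_1$ are comparable to $(1+|\xi|)^{-a}$ and $\int(f_1/f_0-1)^2d\xi<\infty$, then the centred Gaussian laws are equivalent on bounded sets. Hence (A.2) is equivalent to a multiple of the Matérn process, for each $\alpha$.

Being hidden or visible is unaffected when the parent is multiplied by a positive constant or replaced by an equivalent process. We may therefore use either parent. It also follows that these properties do not depend on $\alpha$ or, by rescaling, on the side of the cube.

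Let $X_j$ be the part of (A.2) with $r>h_j$, and let $\mathcal F_j$ be generated by that part of the noise. Put $D_j=X_{j+1}-X_j$. Then $X_0=0$, and:

- the $D_j$ are independent, smooth and stationary, and $h_j^{-\psi}D_j(h_j\,\cdot)\overset d=D_0$;
- $D_j(x)$ uses only the noise with $|y-x|\le h_j$;
- $h_j^{-\psi}(X-X_j)(x+h_j\,\cdot)$ is a copy of $X$ independent of $\mathcal F_j$.

Divide $A$ into the family $\mathcal Q_j$ of $b^{jd}$ *cells* $Q=x_Q+h_j[0,1]^d$, and let $\mathcal Q=\bigcup_j\mathcal Q_j$. Put $I=[-4,4]^d$. For $Q\in\mathcal Q_j$ define
$$u^Q(y)=h_j^{-\psi}u(x_Q+h_jy),\qquad a_Q=\|X_j^Q\|_{C^2(I)},\qquad \Xi_Q=\|D_j^Q\|_{C^2(I)}.$$
The window $Q^*=x_Q+h_jI$ of a cell contains the windows of its children. A *tree* is a finite set of cells that contains the root $A$ and the parent of each of its other members.

**Lemma A.3.** *There is a variable $R$ with an exponential moment such that, for all trees $T$,*
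$$\sum_{Q\in T}\Xi_Q^2\le C|T|+R .$$

*Proof.* The $\Xi_Q$ are identically distributed, and $\Xi_Q^2$ has an exponential moment by Fernique's theorem. Colour $Q\in\mathcal Q_j$ by the class of $x_Q/h_j$ modulo $10$. Variables of the same colour are independent. Hölder's inequality then gives $\mathrm E\exp(t\sum_T\Xi_Q^2)\le 2^{|T|}$ for some $t>0$. The number of trees of size $n$ grows at most exponentially. So, for large $C$,
$$\mathrm E\sum_T\exp\Big\{t\Big(\sum_{Q\in T}\Xi_Q^2-C|T|\Big)\Big\}<\infty .$$
Take $R=\sup_T(\sum_T\Xi_Q^2-C|T|)_+$. ∎

In particular, $\max_{\mathcal Q_j}\Xi_Q=O(\sqrt j)$, and $X_j\to X$ uniformly on $A$, almost surely.

### A.2 Proof of Theorem 2.1

a) On $\{\min_AX>0\}$, the process $U_\eta$ equals $V=\eta X+\omega Z$, which has law $P_0$. We have $X=\eta V+\omega V^\perp$, where $V^\perp$ is a copy of $G$ independent of $V$. By full support, $\Pr(\min_AX>0\mid V)>0$ almost surely. The part of $P_\eta$ coming from this event is thus equivalent to $P_0$. The event $\{\max_AX<0\}$ is treated in the same way.

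b) For $|a|\le1$ and $G$ independent of $(X,Z)$,
$$\big(X,\;aU_\eta+\sqrt{1-a^2}\,G\big)\overset d=(X,U_{a\eta}).\tag{A.3}$$
So one Markov kernel sends $P_\eta$ to $P_{a\eta}$ and fixes $P_0$. Markov kernels preserve absolute continuity.

c) Use the parent (A.2), with $b=2$. Independence of $\alpha$ was shown above. Suppose that $\eta$ is not hidden. By a), there is a Borel set $\mathcal B$ with $P_0(\mathcal B)=0<P_\eta(\mathcal B)$.

Replace $\mathcal B$ by the union of its translates by $\omega$ times the finite rational combinations of an orthonormal basis of the Cameron–Martin space of $P_0$. It remains $P_0$-null. By the Gaussian zero–one law for sets invariant under these translations, $\Pr(\eta|u|+\omega Z\in\mathcal B)\in\{0,1\}$ for each $u\in C(A)$. Let $\mathcal C$ be the set of $u$ for which this probability is one. Then $\Pr(X\in\mathcal C)>0$.

For each cell, $Z^Q$ is a copy of $Z$ plus an independent smooth function. Its law on $A$ is therefore equivalent to $P_0$. Hence
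$$\mathcal B^*=\{u:u^Q|_A\in\mathcal B\text{ for some }Q\}$$
is $P_0$-null. Since $U_\eta^Q=\eta|X^Q|+\omega Z^Q$, we also have $U_\eta\in\mathcal B^*$ almost surely on the event
$$\mathcal E=\{X^Q|_A\in\mathcal C\text{ for some }Q\}.$$
It remains to show that $\mathcal N\subset\mathcal E$ almost surely.

The Cameron–Martin formula and the Cauchy–Schwarz inequality give
$$\Pr(X+u\in\mathcal C)\ge\Pr(X\in\mathcal C)^2\exp(-\|u\|_{\mathcal H}^2).$$
As $\psi+d/2<2$, the function $X_j^Q|_A$ has an extension of norm at most $Ca_Q$ in $\mathcal H$. Thus
$$\Pr(\mathcal E\mid\mathcal F_j)\ge c\exp\Big(-C\min_{Q\in\mathcal Q_j}a_Q^2\Big).\tag{A.4}$$

On $\mathcal N$, choose a zero $x$ and nested cells $Q_j\in\mathcal Q_j$ containing it. We bound the derivatives of $X_j=\sum_{i<j}D_i$ term by term, and use $X_j(x)=-\sum_{i\ge j}D_i(x)$ for its value. This yields
$$a_{Q_j}\le C\sum_{i<j}b^{-(1-\psi)(j-i)}\Xi_{Q_i}+C\sum_{i\ge j}b^{-\psi(i-j)}\Xi_{Q_i}.$$
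Lemma A.3 gives $\sum_{i<n}\Xi_{Q_i}=O(n)$, and hence $\sum_{j<n}a_{Q_j}=O(n)$. So the right side of (A.4) does not tend to zero on $\mathcal N$. The left side tends to $\mathbf 1_{\mathcal E}$ almost surely, by Lévy's zero–one law. ∎

### A.3 Proof of Theorem 2.2

Let $\eta_c$ be the supremum of the hidden values. Theorem 2.1 gives a) and b). We prove in turn that $\eta_c>0$, that $\eta_c<1$, and c). In this subsection the constants do not depend on $\eta$.

#### Small skewness is hidden

Use the parent (A.2). By Section A.1, it is enough to prove absolute continuity on $[1/4,3/4]$. Since $1/2<\psi<1$, we can fix $\theta$ and $b$ with
$$\psi+\tfrac12<\theta<\tfrac32,\qquad 3b^{1-2\psi}\le\tfrac14,\qquad 3b^{\psi-1}\le\tfrac12 .\tag{A.5}$$

*Step 1: a Tanaka formula in scale.* On the layer $h_{j+1}<r\le h_j$, set
$$\tilde B(dy,dr)=\operatorname{sgn}(X_j(y))\,B(dy,dr),\qquad \operatorname{sgn}0=1 .$$
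The sign is $\mathcal F_j$-measurable, so $\tilde B$ is again a white noise. Moreover, $B$ can be recovered from $\tilde B$ layer by layer. Define $\tilde X$, $\tilde D_j$ and $\tilde\Xi_Q$ from $\tilde B$. Then, uniformly on $A$,
$$|X|=\tilde X+\sum_{j\ge0}g_j,\qquad g_j=|X_{j+1}|-|X_j|-\tilde D_j .\tag{A.6}$$

Take a smooth $\chi$ supported in $[-1/4,5/4]$ with $\sum_{l\in\mathbb Z}\chi(\cdot-l)^2=1$. For $Q\in\mathcal Q_j$ put
$$v_Q=\chi\,g_j^Q,\qquad m_Q=\min_I|X_j^Q| .$$
If $m_Q>\Xi_Q$, then $X_j$ and $X_{j+1}$ have one common sign $\epsilon$ on $Q^*$. In that case $\tilde D_j^Q=\epsilon D_j^Q$ on $[-3,3]$, and $g_j^Q$ vanishes there. Therefore, almost surely,
$$v_Q\ne0\ \Longrightarrow\ m_Q\le\Xi_Q .\tag{A.7}$$

For $u\in C^2(I)$, the function $|u(y)|+\|u''\|_\infty y^2/2$ is the maximum of two convex functions. It is thus convex, with Lipschitz constant at most $C\|u\|_{C^2}$. So $(\chi|u|)''$ is a measure of total variation at most $C\|u\|_{C^2}$. The Fourier transform of $\chi|u|$ is then bounded by $C\|u\|_{C^2}(1+\xi^2)^{-1}$. Since $\theta<3/2$, we obtain
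$$\|v_Q\|_{H^\theta}\le C(a_Q+\Xi_Q+\tilde\Xi_Q).\tag{A.8}$$

*Step 2: reduction to an overlap.* On the Hilbert space $\mathcal L=\ell^2(\mathcal Q;H^\theta(\mathbb R))$ define
$$Ju=\sum_j\sum_{Q\in\mathcal Q_j}h_j^\psi\,(\chi u_Q)\big((\cdot-x_Q)/h_j\big).$$
The map $(u_l)\mapsto\sum_l(\chi u_l)(\cdot-l)$ is bounded from $\ell^2(H^m)$ to $H^m$ for $m=0,2$, since the supports have bounded overlap. By interpolation it is bounded for $m=\theta$. Lemma A.1 now shows that $J:\mathcal L\to\mathcal H$ is bounded.

Fix $n$. Let $v\in\mathcal L$ have entries $v_Q$ in the generations $j<n$, and zero in the others. Then $Jv=\sum_{j<n}g_j$ on $[1/4,3/4]$.

Let $|\eta|\le1/2$ and $\tau=\sqrt{1-2\eta^2}$. Write $\omega Z=\eta Z^{(1)}+\tau Z^{(2)}$ with independent copies of $Z$, where $Z^{(1)}$ is built from a white noise $B^{(1)}$. Split off from $Z^{(2)}$ the images under $J$ of an orthonormal basis of $\mathcal L$. This gives $Z^{(2)}=cJ\zeta+Z^\circ$, where $\zeta$ is a sequence of independent standard normal coordinates in that basis.

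Let $X^+$ be the process built from the white noise $B^+=(\tilde B+B^{(1)})/\sqrt2$. By (A.6), $U_\eta$ is the uniform limit on $[1/4,3/4]$ of
$$U^{(n)}=\sqrt2\,\eta X^++\tau\{cJ(\zeta+\gamma v)+Z^\circ\},\qquad \gamma=\eta/(c\tau).$$
The same expression without $\gamma v$ has law $P_0$, since $2\eta^2+\tau^2=1$.

The variables $\zeta$ and $Z^\circ$ are independent of each other and of $(B^+,v)$. So the law of $(B^+,\zeta+\gamma v)$ has density
$$\mathrm E\big[\exp(\gamma\langle v,\zeta\rangle-\gamma^2\|v\|^2/2)\mid B^+,\zeta\big]$$
with respect to the law of $(B^+,\zeta)$. The second moment of this density is
$$\mathrm E\exp\big(\gamma^2\langle v,\bar v\rangle_{\mathcal L}\big).\tag{A.9}$$
Here a bar denotes a *replica*, that is, a conditionally independent copy given $B^+$.

Suppose that (A.9) is bounded in $n$. Then $\Pr(U^{(n)}\in O)\le CP_0(O)^{1/2}$ for all open sets $O$. The same bound holds for $U_\eta$ by the portmanteau theorem, and outer regularity gives $P_\eta\ll P_0$. It therefore suffices to bound $\langle v,\bar v\rangle$, for all $n$, by one variable with an exponential moment. The joint law of the replicas does not involve $\eta$.

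*Step 3: few cells are small for both replicas.* We claim that, for every $K$,
$$M_K=\#\{Q\in\mathcal Q:a_Q+\bar a_Q\le K\}$$
has an exponential moment.

The noise $\tilde B$ and its replica are jointly Gaussian white noises with correlation $1/2$. Let $\mathcal G_j$ be generated by their parts with $r>h_j$. Put $F_j=h_j^{-\psi}(X_j,\bar X_j)$ and $w=(b^{2\psi}-1)/(2\psi)$.

Given $\mathcal G_j$, the vector $F_{j+1}(x)$ is Gaussian with mean $z=b^\psi F_j(x)$. Both variances equal $w$, and the correlation lies in $[-1/2,1/2]$ whatever the signs in Step 1. The covariance matrix $\Sigma$ thus has eigenvalues in $[w/2,3w/2]$. Define $\kappa>0$ by $1+3\kappa w=b^{2\psi}$. Then
$$\mathrm E\big[e^{-\kappa|F_{j+1}(x)|^2}\mid\mathcal G_j\big]
=\frac{\exp\{-\kappa z^T(\mathrm{Id}+2\kappa\Sigma)^{-1}z\}}{\det(\mathrm{Id}+2\kappa\Sigma)^{1/2}}
\le3b^{-2\psi}e^{-\kappa|F_j(x)|^2}.$$
Set $V_j=h_j^{-1}\int_0^1e^{-\kappa|F_j(x)|^2}dx$. By (A.5), $\mathrm E[V_{j+1}\mid\mathcal G_j]\le V_j/4$.

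Each cell of $\mathcal Q_j$ contributes a number in $[0,b]$ to $V_{j+1}$. Contributions of cells whose indices agree modulo $3$ are conditionally independent. Take $\lambda=1/(3b)$. Hölder's inequality and the bound $e^t\le1+2t$ on $[0,1]$ give
$$\mathrm E[e^{\lambda V_{j+1}}\mid\mathcal G_j]\le\exp\{2\lambda\,\mathrm E[V_{j+1}\mid\mathcal G_j]\}\le e^{\lambda V_j/2}.$$
So $\exp(\lambda V_j+\frac\lambda2\sum_{i<j}V_i)$ is a supermartingale started at $e^\lambda$, and $\sum_jV_j$ has an exponential moment. The claim follows from $M_K\le e^{\kappa K^2}\sum_jV_j$.

*Step 4: a deterministic inequality.* Let $T$ be a tree all of whose leaves satisfy $m_Q\le\Xi_Q$. We claim that
$$\sum_{Q\in T}a_Q^2\le C\sum_{Q\in T}\Xi_Q^2 .\tag{A.10}$$

For $Q\in\mathcal Q_j$, let $p_Q$ and $q_Q$ be the suprema over $I$ of $|(X_j^Q)'|$ and $|(X_j^Q)''|$. Both vanish at the root, and $a_Q\le C(m_Q+p_Q+q_Q)$. If $Q'$ is a child of $Q$, then
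$$m_Q\le\Xi_Q+b^{-\psi}m_{Q'},\qquad p_{Q'}\le b^{\psi-1}(p_Q+\Xi_Q),\qquad q_{Q'}\le b^{\psi-2}(q_Q+\Xi_Q).$$
Write $\|\cdot\|$ for the norm of $\ell^2(T)$. Choosing one child for each cell that is not a leaf gives $\|m\|\le\|\Xi\|+b^{-\psi}\|m\|$. Since a cell has at most $b$ children, $\|q\|\le b^{\psi-3/2}(\|q\|+\|\Xi\|)$. Hence $\|m\|+\|q\|\le C\|\Xi\|$.

For the slopes, we distinguish two kinds of cell. Suppose first that $Q$ has at least ten children in $T$. Two of them, $Q'$ and $Q''$, have windows at distance at least $h_{j+1}$. So there are two points of $I$, at least $1/b$ apart, at which $|X_j^Q|$ is at most $\Xi_Q+m_{Q'}$ and $\Xi_Q+m_{Q''}$ respectively. The mean value theorem gives
$$p_Q\le b\,(2\Xi_Q+m_{Q'}+m_{Q''})+8q_Q .$$
The children of all such cells therefore contribute at most $C\|\Xi\|$ to $\|p\|$.

The other cells have at most nine children in $T$, and these children contribute at most $3b^{\psi-1}(\|p\|+\|\Xi\|)$. By (A.5), $\|p\|\le C\|\Xi\|$. This proves (A.10).

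*Step 5: conclusion.* Let $T$ be the smallest tree containing all cells of generation less than $n$ with $v_Q\ne0$ and $\bar v_Q\ne0$. By (A.7), and because $m_Q=0$ at the root, Step 4 applies to $T$ for both replicas.

Let $\Theta_Q$ be the sum of $\Xi_Q$, $\tilde\Xi_Q$ and their two replicas, and put $Y=\sum_T\Theta_Q^2$. Lemma A.3, applied to each of the four noises, and (A.10) give
$$Y\le C_1|T|+R_1,\qquad \sum_{Q\in T}(a_Q+\bar a_Q)^2\le C_2Y ,$$
where $R_1$ has an exponential moment and does not depend on $n$. The second inequality implies $|T|\le M_K+C_2Y/K^2$. Taking $K^2=2C_1C_2$, we get $Y\le2C_1M_K+2R_1$. Finally, by (A.8),
$$\langle v,\bar v\rangle\le CY\le C(M_K+R_1).$$
By Step 3, the right side has an exponential moment. So (A.9) is bounded in $n$ when $|\eta|$ is small, and $\eta_c>0$.

#### Large skewness is not hidden

The idea is that the minima of $|X|$ over many nested annuli coincide, and that a small amount of noise leaves them close. Use the Matérn parent, let $\eta>0$, and choose $b$ with $b^{(1-\psi)/2}\ge3$.

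For $Q\in\mathcal Q_n$ and $0\le j\le n-2$, define
$$O_j(Q)=\{x\in A:h_{j+1}\le|x-x_Q|\le h_j\},\qquad \Lambda_j(Q,u)=h_j^{-\psi}\Big(\min_{O_j(Q)}u-\min_Qu\Big).$$
Put $\ell_n=\lfloor(1-\psi)n/10\rfloor$. Let $\mathcal B_n(\varepsilon)$ be the set of $u$ for which, for some $Q\in\mathcal Q_n$, the inequality $|\Lambda_j(Q,u)|\le\varepsilon$ holds for $\ell_n$ indices $j$ of the same parity.

*Probability under $P_0$.* Fix $Q$ and such a set of indices. Take a smooth $e$ equal to $1$ for $1/b\le|y|\le1$, and equal to $0$ for $|y|\le b^{-2}$ and for $|y|\ge b$. Split off the functions $h_j^\psi e((\cdot-x_Q)/h_j)$ for these indices. The $j$th function is constant on $O_j(Q)$, and vanishes on $Q$ and on the other selected annuli. Hence $\Lambda_j(Q,G)=cN_j+\Lambda_j(Q,G^\circ)$. A union bound gives
$$P_0(\mathcal B_n(\varepsilon))\le(2b)^n(C\varepsilon)^{\ell_n}.$$
Fix $\varepsilon$ so small that this tends to zero.

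*Probability under $P_\eta$.* Mark the cells of $\mathcal Q_n$ at whose endpoints $X$ has opposite signs. Each is marked with probability $\pi^{-1}\arccos\rho(h_n)\ge ch_n^\psi$. By Lemma A.2, the number of marked cells has second moment at most $Cb^{2n(1-\psi)}$. The Paley–Zygmund inequality shows that, with probability bounded away from zero, at least $cb^{n(1-\psi)}$ cells are marked. We work on this event.

Consider the tree formed by the marked cells and their ancestors. Its number of leaves is at most the largest product of the numbers of children along a path from the root to a leaf. If every such path had at most $m$ cells with four or more children, there would be at most $3^nb^m$ leaves. So some leaf $Q$ has at least $(1-\psi)n/2-C$ ancestors with four or more children.

Such an ancestor, of generation $j$, has a child in the tree that is neither equal nor adjacent to the child containing $Q$. Hence $X$ has a zero in $O_j(Q)$. For large $n$ we can thus select, using $X$ only, a cell $Q$ and $2\ell_n$ indices $j\le n-2$ of the same parity such that $X$ vanishes somewhere in $Q$ and in each $O_j(Q)$. For these indices,
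$$|\Lambda_j(Q,U_\eta)|\le2\omega h_j^{-\psi}\sup_{|x-x_Q|\le h_j}|Z(x)-Z(x_Q)| .$$
By Dudley's bound, the right side has conditional mean at most $C_3\omega$ given $X$. Suppose that $4C_3\omega\le\varepsilon$. Then the conditional mean number of selected indices with $|\Lambda_j|>\varepsilon$ is at most $\ell_n/2$. With conditional probability at least $1/2$, there are at most $\ell_n$ of them.

Thus $\liminf_nP_\eta(\mathcal B_n(\varepsilon))>0$, and $P_\eta\not\ll P_0$. This proves $\eta_c<1$.

#### Separation of supercritical values

Suppose first that $|\eta'|<|\eta|$. Since $0<\eta_c<|\eta|$, there is $a\in(0,1)$ with $a|\eta'|<\eta_c<a|\eta|$. Let $\mathcal B$ be a $P_0$-null set that carries $P_{a\eta}^{\mathcal N}$. By a), it is also $P_{a\eta'}$-null. By (A.3), the set
$$\{u:\Pr(au+\sqrt{1-a^2}\,G\in\mathcal B)>0\}$$
carries $P_\eta^{\mathcal N}$ and is $P_{\eta'}$-null.

If $|\eta'|>|\eta|$, the case just proved gives $P_{\eta'}^{\mathcal N}\perp P_\eta$. Also, $P_{\eta'}-P_{\eta'}^{\mathcal N}\equiv P_0$ and $P_0\perp P_\eta^{\mathcal N}$. Together these give c). ∎

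### A.4 Proof of Theorem 2.3

Use the Matérn parent and fix $\eta\neq0$.

On $\mathcal N$, the process $X$ almost surely has opposite signs at two rational points, and it vanishes at no rational point. Join the two points by changing one coordinate at a time. This shows that $X$ changes sign on one of countably many axis-parallel unit segments. If $d\ge2$, each of these lies in an axis-parallel unit square contained in $A$.

Restrictions of $G$ to segments and squares are Matérn processes with the same parameters. Taking countable unions of null sets, we see that visibility in dimension $1$ or $2$ implies visibility in all higher dimensions. It therefore suffices to treat the following cases.

#### The cases $d=1$, $\psi\le1/2$ and $d=2$, $1/2<\psi<1$

By Theorem 2.1 c), it is enough to show that $P_\eta\not\ll P_0$. We use a bias of local-time type, as in Robert (2020) and Chenavier and Robert (2022).

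Let $\Delta_h$ be the forward difference of order $d$ with step $h\mathbf e$. Then $\sigma_h^2:=\operatorname{Var}\Delta_hG(0)\sim ch^{2\psi}$. For $A'=[0,1/2]^d$, $h\le1/4$ and a number $\lambda$ to be chosen, put
$$\Psi_h(u)=h^{-\psi}\int_{A'}\big\{\cos(\lambda\Delta_hu(x)/\sigma_h)-e^{-\lambda^2/2}\big\}dx .$$

*Second moments.* Since $2\psi\le d$, the spectral density of $\Delta_hG/\sigma_h$ is at most
$$Ch^{-2\psi}\min(1,h|\xi|)^{2d}|\xi|^{-2\psi-d}\le Ch^d .$$
The Gaussian Poincaré inequality gives, for every fixed function $\phi$ and real $t$,
$$\operatorname{Var}\Big(h^{-\psi}\int_{A'}\cos\{\phi(x)+t\Delta_hG(x)/\sigma_h\}\,dx\Big)\le Ct^2h^{d-2\psi}.\tag{A.11}$$
In particular, $\operatorname{Var}(\Psi_h(U_\eta)\mid X)\le C$. With $t=\lambda\eta$,
$$\mathrm E[\Psi_h(U_\eta)\mid X]=e^{-\lambda^2\omega^2/2}h^{-\psi}\int_{A'}\Big[\big\{\cos(t\Delta_hX/\sigma_h)-e^{-t^2/2}\big\}+r_h\Big]dx,$$
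where $r_h=\cos(t\Delta_h|X|/\sigma_h)-\cos(t\Delta_hX/\sigma_h)$.

The contribution of the term in braces is centred, and is bounded in $L^2$ by (A.11). Since $|r_h(x)|\le2\cdot\mathbf 1_{E_h(x)}$, the contribution of $r_h$ is bounded in $L^2$ by Lemma A.2. So $\Psi_h$ is bounded in $L^2(P_\eta)$.

*The mean.* Given $X(0)=\sigma_hz$, we have $X(ih\mathbf e)/\sigma_h=\rho(ih\mathbf e)z+\beta_i^h$ for $0\le i\le d$. The residual vector $\beta^h$ is centred Gaussian, and its law does not depend on $z$. It converges in law to the vector $\beta$ of values at $0,\dots,d$ of a multiple of fractional Brownian motion of index $\psi$.

For small $h$, $r_h(0)$ vanishes unless $|z|\le2\max_i|\beta_i^h|$. Writing $\Delta$ for the $d$th difference in the index $i$, dominated convergence gives
$$\frac{\sqrt{2\pi}}{\sigma_h}\,\mathrm E\,r_h(0)\longrightarrow \Upsilon(t):=\mathrm E\int_{\mathbb R}\big\{\cos(t\Delta|z+\beta|)-\cos(t\Delta\beta)\big\}dz .$$

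Restrict $dz\otimes\Pr$ to the set where the entries of $z+\beta$ take both signs. This is a finite measure. Let $\pi_1$ and $\pi_2$ be its images under $\big|\Delta|z+\beta|\big|$ and $|\Delta\beta|$. Then $\Upsilon$ is the cosine transform of $\pi_1-\pi_2$. We check that $\pi_1\ne\pi_2$.

For $d=1$, the first of the two variables is strictly smaller than the second. For $d=2$, write
$$z+\beta=(y+q-p,\;y,\;y+q+p),\qquad p=(\beta_2-\beta_0)/2,\quad q=\Delta\beta/2 .$$
The variables $p$ and $q$ are independent centred normals, and $\operatorname{Var}p/\operatorname{Var}q=4^\psi/(4-4^\psi)>1$. Also,
$$\Delta|z+\beta|=2\max(|y+q|,|p|)-2|y| .$$
Restricting to $|y|\le1$ and $|q|\le1$, we find $\pi_1((2s,\infty))\ge c\Pr(|p|>s+1)$ for $s\ge1$. On the other hand,
$$\pi_2((2s,\infty))\le\mathrm E\big[2(|p|+|q|)\mathbf 1_{\{|q|>s\}}\big],$$
which is of smaller order as $s\to\infty$.

In both cases, then, $\Upsilon(t)\ne0$ for some $t$. Choose $\lambda=t/\eta$. The mean of $\Psi_h$ under $P_\eta$ now has a nonzero limit.

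*Behaviour under $P_0$.* If $2\psi<d$, then $\Psi_h\to0$ in $L^2(P_0)$ by (A.11).

In the remaining case $d=1$, $\psi=1/2$, the family is bounded in $L^2(P_0)$ and $\rho$ is Lipschitz. For fixed $h'$, the correlation $\varrho$ between $\Delta_{h'}G(x)$ and $\Delta_hG(y)$ is thus $O(h^{1/2})$, uniformly in $x$ and $y$. The corresponding cosines have covariance $e^{-\lambda^2}\{\cosh(\lambda^2\varrho)-1\}=O(h)$. Hence $\int\Psi_h\Psi_{h'}\,dP_0\to0$ as $h\to0$. Along a sufficiently sparse sequence of steps, the Cesàro means of the $\Psi_h$ tend to zero in $L^2(P_0)$.

In each case we have statistics that tend to zero in $P_0$-probability, are bounded in $L^2(P_\eta)$, and have $P_\eta$-means with a nonzero limit. If $P_\eta\ll P_0$, uniform integrability would force that limit to be zero. So $P_\eta\not\ll P_0$.

#### The case $d=1$, $\psi=1$

Take $b=2$ and fix $j_0\ge2$. Let $x$ range over $h_n\mathbb Z\cap[h_{j_0},1-h_{j_0}]$, and put
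$$\Omega_n(u,x)=\sum_{j=j_0}^n\frac{u(x+h_j)-2u(x)+u(x-h_j)}{h_j},\qquad \Omega_n(u)=\max_x|\Omega_n(u,x)| .$$
The Fourier multiplier of this sum is bounded by $C\min(|\xi|,2^n)$. Hence $\operatorname{Var}\Omega_n(G,x)\le Cn$, and a union bound gives $\Omega_n(G)\le Cn$ with probability tending to one.

The increments $X(x+h_n)-X(x)$ have variance at most $Cnh_n^2$. With probability tending to one, they are all at most $Cnh_n$ in modulus. Call $x$ a *crossing* if $X(x)X(x+h_n)<0$. On the event just described, every crossing satisfies $|X(x)|\le Cnh_n$, and therefore
$$\Omega_n(|X|,x)\ge\sum_{j=j_0}^n|p_j(x)|-Cn,\qquad p_j(x)=\frac{X(x+h_j)-X(x-h_j)}{h_j}.\tag{A.12}$$

Fix $K$, and let $\mathcal D(x)$ be the event that $\sum_j|p_j(x)|\le Kn$. Take a smooth $e$ with $e(y)=y$ for $|y|\le1$ and $e(y)=0$ for $|y|\ge2$. Split off $h_ie((\cdot-x)/h_i)$ for $j_0\le i\le n$. Then
$$p_j(x)=2c(N_{j_0}+\dots+N_j)+p_j^\circ,$$
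where $(p_j^\circ)$ is independent of $(N_i)$.

Sum the $p_j(x)$ over each of three consecutive blocks of $\lfloor(n-j_0)/3\rfloor$ indices. Given $(p_j^\circ)$ and the $N_i$ of the earlier blocks, each block sum is Gaussian with variance at least $cn^3$. On $\mathcal D(x)$, all three are at most $Kn$ in modulus. Thus $\Pr(\mathcal D(x))=O(n^{-3/2})$.

The event $\mathcal D(x)$ depends only on increments. Splitting off the constant, we get
$$\Pr(x\text{ is a crossing},\,\mathcal D(x))\le C\,\mathrm E\big[|X(x+h_n)-X(x)|\,\mathbf 1_{\mathcal D(x)}\big]=O(h_nn^{1/2}n^{-3/4}).$$
Summing over $x$ shows that, with probability tending to one, $\mathcal D(x)$ fails at every crossing.

Suppose that $X$ takes both signs in $[h_{j_0},1-h_{j_0}]$. Then crossings exist for all large $n$. Since $K$ is arbitrary, (A.12) and the inequality $\Omega_n(U_\eta)\ge|\eta|\Omega_n(|X|)-\Omega_n(Z)$ show that $\Omega_n(U_\eta)/n\to\infty$ in probability on this event. The convergence is almost sure along a subsequence. The set of $u$ with $\Omega_n(u)/n\to\infty$ along that subsequence is $P_0$-null. The union of these sets over $j_0$ carries $P_\eta^{\mathcal N}$.

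#### The case $d=1$, $\psi>1$

The paths of $G$ are continuously differentiable. By Bulinskaya's lemma (Azaïs and Wschebor, 2009), a $C^1$ process on an interval with bounded marginal densities almost surely has no zero at which its derivative vanishes. Almost surely, $X$ has no zero at an endpoint either. So on $\mathcal N$ the path of $U_\eta$ has a corner, and it lies outside $C^1(A)$. ∎

### A.5 Proof of Theorem 3.1

We take the sites to be the rational points in the interior of $A$, and fix one of them, $s$. We recover $W_\nu(s)$ from a local quadratic variation, in the spirit of Chan and Wood (2004).

Put $\mathbf G=(X,Z,G_1,\dots,G_\nu)$ and $S^*=(S_{\nu,\eta}-\mu)/\sigma=F(\mathbf G)$. Almost surely $X(s)\ne0$ and $W_\nu(s)>0$, so $F$ is smooth near $\mathbf G(s)$. Since $\eta^2+\omega^2=1$, differentiation gives
$$|\nabla F(\mathbf G(s))|^2=\frac{1+S^*(s)^2/\nu}{W_\nu(s)} .\tag{A.13}$$

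Now let $\Delta_h$ be the forward difference of an integer order $m>\psi$, with step $h\mathbf e$. The spectral representation gives $\sigma_h^2:=\operatorname{Var}\Delta_hG(s)\asymp h^{2\psi}$.

Choose a non-integer $\psi'$ with $\max(\psi/2,\psi-1)<\psi'<\psi$. The paths of $\mathbf G$ are of class $C^{\psi'}$. So $\mathbf G(s+t\mathbf e)=\mathbf p(t)+\mathbf r(t)$, where $\mathbf p$ is a polynomial of degree less than $m$ and $\mathbf r(t)=O(|t|^{\psi'})$. It follows that
$$F(\mathbf p(t)+\mathbf r(t))=F(\mathbf p(t))+\nabla F(\mathbf G(s))\cdot\mathbf r(t)+O(|t|^{\psi'+1}+|t|^{2\psi'}).$$
The $m$th difference of $F\circ\mathbf p$ is $O(h^m)$, and that of $\mathbf p$ is zero. Hence, almost surely,
$$\Delta_hS^*(s)/\sigma_h=\nabla F(\mathbf G(s))\cdot\boldsymbol\zeta_h+o(1),\qquad \boldsymbol\zeta_h=\Delta_h\mathbf G(s)/\sigma_h .$$

Each $\boldsymbol\zeta_h$ is a standard normal vector. The functions $(e^{ih\xi_1}-1)^m/\sigma_h$ are unit vectors in the $L^2$ space of the spectral measure. They tend to zero pointwise as $h\to0$, and hence weakly. We can therefore choose rational steps $t_n\downarrow0$ such that the correlations between $\boldsymbol\zeta_{t_n}$ and all earlier vectors are at most $2^{-n}$ in modulus.

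The entries of $N^{-1}\sum_{n\le N}\boldsymbol\zeta_{t_n}\boldsymbol\zeta_{t_n}^T$ then have variance $O(1/N)$. So this matrix tends to the identity almost surely as $N\to\infty$ through the squares. Along the same sequence,
$$\frac1N\sum_{n\le N}\big\{\Delta_{t_n}S^*(s)/\sigma_{t_n}\big\}^2\longrightarrow|\nabla F(\mathbf G(s))|^2 .$$
By (A.13), this determines $W_\nu(s)$ and $U_\eta(s)=W_\nu(s)^{1/2}S^*(s)$, by a rule that does not involve $\eta$. Extension by continuity from the rational sites defines $\Phi$.

Finally, $S_{\nu,\eta}$ is obtained from $U_\eta$ by a Markov kernel that does not depend on $\eta$, and $W_\nu$ is independent of $(X,Z)$. Every absolute continuity relation among the measures $P_\eta$, $P_\eta^{\mathcal N}$ and $P_\eta-P_\eta^{\mathcal N}$ therefore passes to their skew-$t$ versions. The map $\Phi$ gives the converse, and pulling back sets by $\Phi$ transfers every orthogonality relation. ∎
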